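# A Trichotomy for the Latency of Online Decoding of Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An online decoder must label each position of a stream after seeing only a few later observations. We ask how much latency it needs to come within $\varepsilon$ of the best offline decoder, in expected loss per position, on every hidden Markov model with $k$ states. The model is known, each state carries a label, and observations are drawn from a fixed finite emission table indexed by the label. Nothing is assumed about the transitions.

We classify all emission tables and bounded losses. Outside two trivial cases, and for each small fixed $\varepsilon$, the worst-case latency is polylogarithmic in $k$, polynomial in $k$, or infinite. A criterion involving a single time step decides which. Fixed windows attain the upper bounds, and the lower bounds hold for the mean latency of decoders that choose when to answer. For the label error rate, a nontrivial table has finite latency exactly when its rows are linearly independent. Almost every table whose zero pattern satisfies Hall's matching condition needs at most polylogarithmic latency, yet a table with three labels can already need polynomial latency.

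## 1. Introduction

Taggers, speech recognizers and monitoring systems often run on streams whose end they cannot wait for. Narasimhan et al. (2006) proposed decoders that postpone each label until it is certain enough. On an extraction task, a few tokens of lookahead gave almost the accuracy of offline Viterbi decoding. Their guarantee compares one stopping rule with another, under a monotonicity assumption. It leaves open when a short lookahead is enough, and how the lookahead must grow as the model acquires more states.

The classical answers depend on the transitions. Smoothing probabilities forget distant observations exponentially fast under suitable conditions (Cappé et al., 2005; Lember, 2011), but the rate can be arbitrarily slow. A bound free of the transitions is available for filtering when the emission matrix of the *states* is well conditioned (Golowich et al., 2023). This requires at least as many observation symbols as states. Lookahead has also been analyzed for convolutional codes (Forney, 1974), Gaussian processes (Venkat et al., 2013), and adversarial path scores (Garg & Pichkhadze, 2019). Šrámek et al. (2007) analyzed online Viterbi decoding of symmetric two-state models and asked which models are hard.

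Two other results are closer to ours. Sharan et al. (2018) showed that a window of length $(\log k)/\varepsilon$ predicts the next *observation* of any $k$-state model with average excess log loss at most $\varepsilon$. Weissman et al. (2005) showed that, for an invertible emission table, growing windows recover the *labels* of each stationary source with asymptotically optimal loss. Their result does not give one window length that serves all $k$-state models.

In this paper we determine when such a length exists, and whether it is polylogarithmic or polynomial in $k$. A small example shows all the possibilities. Let the observation be the label plus a coin flip, modulo 3, and count label errors. If the coin is biased, polylogarithmic latency suffices for every model. If it is fair, polynomial latency is both necessary and sufficient. With a fair coin modulo 4, no function of $k$ suffices.

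## 2. Preliminaries and Notation

Let $\mathcal X$ and $\mathcal Y$ be finite sets of labels and observations. An *emission table* $W$ gives a distribution $W(\cdot|x)$ on $\mathcal Y$ for each label $x$, and may contain zeros. If the label has distribution $p$, the observation has distribution $pW$.

A *$k$-state model* is a Markov chain $S_1,\dots,S_n$ on at most $k$ states, each of which carries a label. The initial distribution and the transitions are arbitrary, and the transitions may vary with time. We write $X_i$ for the label of $S_i$. Given the states, the observations $Y_i\sim W(\cdot|X_i)$ are independent. Many states may share a label, as when states record context or position within a field. We hold $W$ fixed and let $k$ grow.

A decision $z$ about a label $x$ costs $\ell(x,z)\in[0,1]$. Decisions range over a finite set, or over a compact set on which $\ell$ is continuous. The main example is the *error rate*, $\ell(x,z)=1_{x\ne z}$. We write $R(X|Z)$ for the least expected loss of a decision about $X$ based on $Z$. Logarithms are natural unless a base is shown, and $\mathrm{TV}$ is total variation distance.

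### 2.1. Decoders and Latency

A decoder knows the model and $n$. It issues its decision for position $i$ at a stopping time $\tau_i\in[i,n]$, and it may answer out of order. Its *mean latency* is $\frac1n\sum_i\mathbb E(\tau_i-i)$. Its *excess loss* is its expected loss per position minus

$$\frac1n\sum_{i=1}^n R(X_i|Y_1,\dots,Y_n).$$

For the error rate, this benchmark is at least as accurate as the Viterbi path.

Let $L^*(k,\varepsilon)$ be the infimum of all $L$ such that every $k$-state model, of every length, has a decoder with mean latency at most $L$ and excess loss at most $\varepsilon$.

A decoder has *lag* $L$ if $\tau_i\le i+L$ always. The *window decoder of radius $L$* makes the best decision given only the observations within distance $L$ of position $i$. It has lag $L$.

### 2.2. Splittings

The loss incurred on a label with prior $p$, after its own observation is seen, is

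$$\Lambda(p)=\sum_y\min_z\sum_x p(x)W(y|x)\ell(x,z).$$

This function is concave and 1-Lipschitz in total variation. If $Z$ is independent of $Y_i$ given $X_i$, then

$$R(X_i|Z,Y_i)=\mathbb E\,\Lambda\big(\mathsf P(X_i\in\cdot\,|Z)\big).\tag{1}$$

A *splitting* is a finite mixture $\bar p=\sum_u\lambda_up_u$ of label distributions, with all $\lambda_u>0$. One can think of $u$ as a hidden cause of the label. The *gain* of the splitting is the value of knowing this cause:

$$\gamma=\Lambda(\bar p)-\sum_u\lambda_u\Lambda(p_u)\ge0.$$

Put $Q=\bar pW$. We call the splitting

- *useful* if $\gamma>0$;
- *silent* if $p_uW=Q$ for every $u$;
- *flat* if each $p_uW$ equals $Q$ conditioned on some set $A_u\subseteq\operatorname{supp}Q$.

Every silent splitting is flat. In a silent splitting the observation says nothing about the cause. In a flat splitting it may rule causes out, but the odds between two surviving causes do not depend on it. In information theory this is the condition of zero conditional information variance (Polyanskiy et al., 2010). Every flat splitting satisfies

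$$\sum_{u:\,y\in A_u}\frac{\lambda_u}{Q(A_u)}=1\qquad\text{for all }y\in\operatorname{supp}Q.\tag{2}$$

We use two standard inequalities. The first is Pinsker's:

$$\mathbb E\,\mathrm{TV}\big(\mathsf P(X\in\cdot\,|Z,Z'),\mathsf P(X\in\cdot\,|Z)\big)^2\le\tfrac12I(X;Z'|Z).\tag{3}$$

For the second, let $Z$ take at most $K$ values, and let $\mathsf P(Z|Z')$ be the conditional probability of its realized value. This probability is below $e^{-t}/K$ with probability at most $e^{-t}$, so

$$\|\log\mathsf P(Z|Z')\|_2\le\log K+\sqrt2.\tag{4}$$

## 3. Latency-Accuracy Tradeoffs

There are two trivial cases. If all rows of $W$ are equal, the observations are worthless. If no splitting is useful, then $\Lambda$ is affine, and by (1) context never helps. In both cases $L^*=0$. The following theorem covers everything else.

**Theorem 1.** *Suppose that $W$ has two distinct rows and that some splitting is useful. There are constants $\varepsilon_0,c,k_0>0$, depending on $W$ and $\ell$, such that the following holds. For each $\varepsilon\in(0,\varepsilon_0]$ there is a constant $C=C(W,\ell,\varepsilon)$ such that, for all $k\ge k_0$:*

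*(a) If no flat splitting is useful, then $c\log k\le L^*(k,\varepsilon)\le(\log k)^C$.*

*(b) If some flat splitting is useful but no silent splitting is, then $k^c\le L^*(k,\varepsilon)\le k^C$.*

*(c) If some silent splitting is useful, then $L^*(k,\varepsilon)=\infty$.*

*Window decoders attain the upper bounds. The lower bounds hold for time-homogeneous models on arbitrarily long streams.*

We first reduce variable latency to fixed lag. We then prove the two upper bounds, and finally construct the hard models.

### 3.1. Fixed and Variable Windows

Choosing when to answer can save a great deal on a particular model. However, it cannot change the case of Theorem 1.

**Lemma 1.** *If every decoder of lag $L\ge1$ has excess loss at least $2\varepsilon_0$ on some model, then every decoder with excess loss at most $\varepsilon_0$ on that model has mean latency at least $\varepsilon_0L$.*

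*Proof.* Take a decoder with mean latency $\bar L$, and force an arbitrary decision whenever it waits more than $L$ steps. By Markov's inequality this adds at most $\bar L/L$ to its loss per position. Hence $2\varepsilon_0\le\varepsilon_0+\bar L/L$. □

### 3.2. Approximate Splittings

The upper bounds will produce splittings that are only nearly silent or nearly flat. Call a random pair $(p,\bar p)$ of label distributions a *refinement* if $\mathbb E[p\,|\,\bar p]=\bar p$. Posteriors under more and less information form such a pair. With $q=pW$ and $\bar q=\bar pW$, define the continuous functions

$$\Phi_{\rm silent}=\mathrm{TV}(q,\bar q)^2,$$

$$\Phi_{\rm flat}=\sum_{x,y,y'}\big[p(x)\bar p(x)W(y|x)W(y'|x)\big]^3\big[q(y)\bar q(y')-q(y')\bar q(y)\big]^2.$$

**Lemma 2.** *Suppose that no silent splitting is useful. For each $\varepsilon>0$ there is $\delta>0$ such that every refinement with $\mathbb E\Phi_{\rm silent}\le\delta$ has $\mathbb E[\Lambda(\bar p)-\Lambda(p)]\le\varepsilon$. The same holds with "flat" in place of "silent".*

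*Proof.* Let $\Phi$ be the relevant function, and suppose the claim fails. Pass to a weak limit of counterexamples with $\delta\to0$. The limit is a refinement, since $\mathbb E[(p-\bar p)f(\bar p)]=0$ is preserved for continuous $f$. It has $\Phi=0$ almost surely and expected gain at least $\varepsilon$.

Condition on a value of $\bar p$ at which $p$ has mean $\bar p$, $\Phi$ vanishes almost surely, and the gain is positive. The mean of the bounded vector $(p,\Lambda(p))$ lies in the convex hull of any set carrying its law. We therefore obtain a useful finite splitting with $\Phi(p_u,\bar p)=0$ for all $u$. In the silent case this is already a contradiction.

In the flat case, for each $x\in\operatorname{supp}p_u$, the ratio $p_uW/\bar q$ is constant on the support of $W(\cdot|x)$. Partition $\operatorname{supp}p_u$ by the value of this constant. Different parts produce disjoint sets of observations, so each part has an output law proportional to $\bar q$ on its support. Splitting every $p_u$ into these parts gives a flat splitting. By concavity it is still useful, a contradiction. □

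### 3.3. Polynomial Windows

Observations outside a window matter only through the two states at its ends. We disclose these states one at a time. The value of each disclosure is controlled by a quantity that telescopes as the window is repeatedly doubled. This adapts the entropy budget of Sharan et al. (2018), spending it over scales instead of over time steps.

**Lemma 3.** *Suppose that no silent splitting is useful. For each $\varepsilon>0$ there is $C$ such that the window decoder of radius $k^C$ has excess loss at most $\varepsilon$ on every $k$-state model, $k\ge2$.*

*If $\mathrm{TV}(p,p')\le\Gamma\,\mathrm{TV}(pW,p'W)$ for all $p,p'$, with $\Gamma\ge1$, then radius $L\ge2$ gives excess loss at most $\Gamma\sqrt{2\log k/\log_2L}$.*

*Proof.* Let $S_i$ and $Y_i$ be constants for $i\notin[1,n]$. Given a position $i$ and a scale $t\in\{1,2,4,\dots\}$, put $l=i-t$ and $r=i+t-1$, and define

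$$A(i,t)=I\big(S_l;Y_{[i,r]}\,\big|\,Y_{(l,i)}\big),\qquad B(i,t)=I\big(S_i;S_r\,\big|\,S_l,Y_{(l,r]}\big).$$

For fixed $l$, the intervals $[i,r]=[l+t,l+2t)$ are consecutive as $t$ doubles. By the chain rule, the corresponding terms $A$ sum to at most $H(S_l)$.

For fixed $r$, put $h(s)=H(S_r\,|\,S_{r+1-s},Y_{(r+1-s,r]})$. The Markov property gives $B(i,t)=h(2t)-h(t)$, so the corresponding terms $B$ sum to at most $H(S_r)$.

All terms are nonnegative, and therefore

$$\sum_t\frac1n\sum_{i=1}^n\big(A(i,t)+B(i,t)\big)\le2\log k.$$

Fix a scale $t\le L$ at which the averages over $i$ satisfy $\bar A+\bar B\le2\log k/\log_2L$.

Given $S_l$, $S_r$ and $Y_{(l,r]}$, the other observations say nothing further about $X_i$. So the excess loss at $i$ is at most $G_1+G_2$, where

$$G_1=R(X_i|Y_{(l,r]})-R(X_i|S_l,Y_{(l,r]}),$$

$$G_2=R(X_i|S_l,Y_{(l,r]})-R(X_i|S_l,S_r,Y_{(l,r]}).$$

Since $X_i$ is a function of $S_i$, inequality (3) gives $G_2\le\sqrt{B(i,t)/2}$. The average of $G_2$ is thus at most $\sqrt{\bar B/2}$.

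For $G_1$, let $\bar p$ be the posterior of $X_i$ given $Y_{(l,r]\setminus i}$, and let $p$ be its posterior given $S_l$ as well. By (1), $G_1=\mathbb E[\Lambda(\bar p)-\Lambda(p)]$. The distributions $pW$ and $\bar pW$ are the corresponding posteriors of $Y_i$, so

$$\mathbb E\Phi_{\rm silent}\le\tfrac12I\big(S_l;Y_i\,\big|\,Y_{(l,r]\setminus i}\big)\le\tfrac12A(i,t).$$

Apply Lemma 2 with a uniformly random $i$. For $L=k^C$ with $C$ large, both averages are at most $\varepsilon/2$.

Under the additional hypothesis, the average of $G_1$ is at most $\Gamma\sqrt{\bar A/2}$. The total is then at most $\Gamma\sqrt{\bar A+\bar B}$. □

### 3.4. Polylogarithmic Windows

To do better, we show that a short hint cannot improve many labels in a long block. The surprisal of a short hint is small. If the hint were valuable, many independent observations would each move its surprisal. If they did so in predictable directions, its variance would be too large. This comparison of a boundary term with bulk fluctuations follows Aizenman and Wehr (1990).

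The difficulty is that the directions need not be predictable. When $W$ has zeros, changing one observation can eliminate every competing explanation and create new ones. We therefore bracket the posterior between two others, one with $d$ observations hidden and one with $d$ labels disclosed. For a suitable $d$, both are insensitive to a further $d^3$ observations. The use of disclosed labels to remove dependence is the pinning idea of Montanari (2008).

**Lemma 4.** *Suppose that no flat splitting is useful. For each $\varepsilon>0$ there is $C$ with the following property. Let $(V,X_1,\dots,X_N)$ have any joint law in which $V$ takes at most $K$ values. Given these variables, let the $Y_i\sim W(\cdot|X_i)$ be independent. If $N\ge(2+\log K)^C$, then*

$$\frac1N\sum_{i=1}^N\big[R(X_i|Y)-R(X_i|V,Y)\big]\le\varepsilon.$$

*Proof.* Permute the positions uniformly at random, and include the permutation in all conditioning below. Expected quantities are then invariant under relabeling positions, so it suffices to bound one term. We write $Y_{-F}$ for the observations outside a set $F$. Let $\eta\in(0,1)$ be small. Constants in $O(\cdot)$ depend only on $|\mathcal X|$ and $|\mathcal Y|$.

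*Step 1: choosing the scale.* For $|F|=j$ and $i\notin F$, put

$$\alpha(j)=H(X_i|V,X_F,Y),\qquad\beta(j)=H(X_i|Y_{-F}).$$

Then $\alpha$ is nonincreasing, $\beta$ is nondecreasing, and $0\le\beta-\alpha\le\log|\mathcal X|$.

Let $d_0=\lceil2+\log K+1/\eta\rceil$, $d_{s+1}=d_s^4$, and $s^*=\lceil\eta^{-1}\log|\mathcal X|\rceil$. Choose $C$, depending on $\eta$, so that the hypothesis implies $N\ge2d_{s^*}$. By the pigeonhole principle, some $d=d_s$ with $s<s^*$ satisfies

$$\alpha(d)-\alpha(d^4)\le\eta,\qquad\beta(d^4)-\beta(d)\le\eta.\tag{5}$$

Fix disjoint sets $F$ and $D$ of sizes $d$ and $d^3$, and fix $i\in D$. Let

$$a=\mathsf P(X_i|V,X_F,Y_{-F}),\qquad b=\mathsf P(X_i|Y_{-F})$$

be the two posterior probabilities of the true label. Adding $Y_F$ to the conditioning does not change $a$. Let $\mathcal G=(V,X,Y_{-D})$. Given $\mathcal G$, the observations in $D$ are independent.

*Step 2: stability.* We claim that there are functions $\tilde a,\tilde b\in[0,1]$ of $(\mathcal G,Y_i)$ with

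$$\|a-\tilde a\|_2+\|b-\tilde b\|_2=O(\sqrt\eta).\tag{6}$$

Put $D'=D\setminus\{i\}$ and $\tilde b=\mathsf P(X_i|Y_{-(F\cup D')})$. Since $|F\cup D'|\le d^4$, the bound for $b$ follows from (3) and (5).

For $a$, list the positions outside $D'$ as $j_1,j_2,\dots$. The chain rule gives

$$\sum_{s=d}^{d^4-1}I\big(X_{j_{s+1}};Y_{D'}\,\big|\,V,X_{j_1},\dots,X_{j_s},Y_{-D'}\big)\le d^3\log|\mathcal Y|.$$

Some term is therefore $O(1/d)=O(\eta)$. By symmetry there is a set $F'\supseteq F$, disjoint from $D$ and of size less than $d^4$, with

$$I(X_i;Y_{D'}\,|\,V,X_{F'},Y_{-D'})=O(\eta).$$

By (5), we also have $I(X_i;X_{F'}\,|\,V,X_F,Y)\le\eta$. Two applications of (3) show that $\tilde a=\mathsf P(X_i|V,X_{F'},Y_{-D'})$ satisfies (6).

*Step 3: the variance bound.* Consider the surprisal

$$g=-\log\mathsf P(V,X_F\,|\,Y_{-F}).$$

By (4), $\|g\|_2=O(d)$. The variables $g_j=\mathbb E[g|\mathcal G,Y_j]-\mathbb E[g|\mathcal G]$, for $j\in D$, are projections of $g$ onto mutually orthogonal subspaces. Bessel's inequality and symmetry give

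$$\|g_i\|_2\le\|g\|_2/d^{3/2}=O(\sqrt\eta).$$

Draw a fresh $Y_i'\sim W(\cdot|X_i)$. A prime will mark a quantity recomputed with $Y_i'$ in place of $Y_i$, which leaves its law unchanged. Bayes' rule gives

$$g=\log a-\log b-\log\mathsf P(V,X_F\,|\,X_i,Y_{-F}).$$

The last term does not depend on $Y_i$. Hence

$$\Delta:=g-g'=\log\frac{ab'}{a'b},$$

and $\|\Delta\|_2=O(1)$ by (4).

Put $\psi=ab'-a'b$ and $\tilde\psi=\tilde a\tilde b'-\tilde a'\tilde b$. Then $|\tilde\psi|\le1$, and $\|\psi-\tilde\psi\|_2=O(\sqrt\eta)$ by (6). The logarithm has slope at least 1 on $(0,1]$, so $\psi^2\le\psi\Delta$. Finally, $\tilde\psi$ is a function of $(\mathcal G,Y_i,Y_i')$, and $\mathbb E[\Delta|\mathcal G,Y_i,Y_i']=g_i-g_i'$. Therefore

$$\mathbb E\psi^2\le\mathbb E\big[\tilde\psi\,(g_i-g_i')\big]+\|\psi-\tilde\psi\|_2\|\Delta\|_2=O(\sqrt\eta).\tag{7}$$

*Step 4: flatness.* Let $\bar p$ be the posterior of $X_i$ given $Y_{-(F\cup\{i\})}$, and let $p$ be its posterior given $(V,X_F)$ as well. This pair is a refinement. Under the finer conditioning, $(X_i,Y_i,Y_i')$ takes the value $(x,y,y')$ with probability $p(x)W(y|x)W(y'|x)$. At this value,

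$$\psi=p(x)\bar p(x)W(y|x)W(y'|x)\left(\frac1{q(y)\bar q(y')}-\frac1{q(y')\bar q(y)}\right).$$

All probabilities are at most 1, so (7) gives $\mathbb E\Phi_{\rm flat}\le\mathbb E\psi^2=O(\sqrt\eta)$. By (1),

$$R(X_i|Y)-R(X_i|V,Y)\le R(X_i|Y_{-F})-R(X_i|V,X_F,Y)=\mathbb E[\Lambda(\bar p)-\Lambda(p)].$$

Lemma 2 bounds this by $\varepsilon$ once $\eta$ is small enough. The choice of $\eta$ depends only on $W$, $\ell$ and $\varepsilon$. □

To apply the lemma, put $N_0=\lceil(2+2\log k)^C\rceil$ and cut the stream into chunks of length between $N_0$ and $2N_0$. In each chunk, let $V$ be the pair consisting of its first and last states. Given $V$, observations outside the chunk are irrelevant to the labels inside it. Decoding each chunk separately therefore has excess loss at most $\varepsilon$.

The window decoder of radius $2N_0$ does at least as well. It is also optimal on streams shorter than $N_0$. This proves the upper bound in (a).

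### 3.5. Hard Models

#### 3.5.1. Delayed Disclosure

The simplest way to force a decoder to wait is to use a hidden cause now and reveal it later. In general, the model must store one cause for each waiting position. With a silent splitting, a single cause can serve arbitrarily many positions without being discovered.

**Lemma 5.** *Suppose that $W$ has two distinct rows.*

*(i) If some splitting is useful, there is $\varepsilon_1>0$ such that, for every $m$, some model with $e^{O(m)}$ states forces excess loss $\varepsilon_1$ at lag $m$.*

*(ii) If some silent splitting is useful, there are $\varepsilon_1>0$ and $k_0$ such that, for every $L$, some $k_0$-state model forces excess loss $\varepsilon_1$ at lag $L$.*

*Proof.* Let the splitting have $r$ components and gain $\gamma>0$. By mixing two labels with distinct rows, choose distributions $p_u'$ whose output laws differ from each other and from $Q$.

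(i) Choose $s$ so that $s$ samples from $p_u'W$ identify $u$ with error probability at most $\gamma/2$. The stream consists of independent frames. Each frame draws $u_1,\dots,u_m$ independently from $\lambda$ and produces, in order:

- one label from each $p_{u_j}$;
- $m$ copies of a fixed label;
- $s$ independent labels from each $p'_{u_j}$.

This takes at most $r^m(s+2)m|\mathcal X|$ states. At the first $m$ positions, a decoder of lag $m$ loses at least $\Lambda(\bar p)$, and the offline decoder loses at most $\Lambda(\bar p)-\gamma/2$. The excess at every other position is nonnegative. So $\varepsilon_1=\gamma/(2s+4)$ works.

(ii) The state records a cause $u$, the current label, and one of two phases. In the hidden phase, labels are drawn independently from $p_u$. In the revealing phase, they are drawn independently from $p_u'$. The phase switches with probability $\delta$ per step, and each hidden phase begins with a fresh $u\sim\lambda$. Start in stationarity, take any $n\ge\delta^{-3}$, and let $\delta\to0$ with $L$ fixed.

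Tell the decoder of lag $L$ all phases up to time $i+L$, and the causes of the revealing ones. If $i$ lies in a hidden phase, that phase lasts through $i+L$ with probability $1-o(1)$. In that event its cause is independent of everything seen, because the splitting is silent. The loss at $i$ is thus at least

$$\tfrac12\Lambda(\bar p)+\tfrac12\sum_u\lambda_u\Lambda(p_u')-o(1).$$

The offline decoder can cut the next $\delta^{-2}$ observations into blocks of length $\lceil\delta^{-1/2}\rceil$. It assigns each block to the nearest of the $r+1$ output laws. With probability $1-o(1)$, all of the following hold: every block lying within one phase is assigned correctly, the current phase covers the first block, and the next phase contains at least two whole blocks.

If the first block is revealing, it identifies the current cause. Otherwise, the block following the first one assigned to a revealing law does so. The offline decoder thus learns both the phase and the cause. At all but an $o(1)$ fraction of positions, it improves on the displayed loss by $\gamma/2-o(1)$. □

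#### 3.5.2. Critical Trellises

A flat splitting permits an exponentially longer delay than Lemma 5(i). We build a random trellis in which the paths consistent with the observations form a critical branching process. Flatness keeps this process critical whatever is observed. The construction is a random trellis code in the sense of Forney (1974), with a nonuniform prior on paths. The analysis uses size-biasing as in Lyons et al. (1995).

**Lemma 6.** *Suppose that some useful splitting is flat but not silent. There are $\varepsilon_1,c>0$ such that, for all large $k$, some $k$-state model forces excess loss $\varepsilon_1$ at lag $k^c$.*

*Proof.* Let the splitting have gain $\gamma$, and define

$$\rho=\sum_u\frac{\lambda_u}{Q(A_u)},\qquad\nu_u=\frac{\lambda_u}{\rho\,Q(A_u)},\qquad\kappa=\sum_u\lambda_uQ(A_u).$$

Since it is not silent, $\rho>1$ and $\kappa<1$. By (2), a letter $u\sim\nu$ satisfies $y\in A_u$ with probability exactly $1/\rho$, for every $y\in\operatorname{supp}Q$. Conditioned on this event, $u$ has law $\lambda_u1_{y\in A_u}/Q(A_u)$. This is also the posterior of the cause given $y$ in the splitting.

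For a large integer $m$, put

$$\theta=\rho^{-m},\qquad M=\Big\lfloor\frac{-1}{\log(1-\theta)}\Big\rfloor,\qquad\mu=M\theta\in[1-2\theta,1].$$

Let $J=\lfloor e^{c_0m}\rfloor$, with $c_0>0$ small enough that $J^2\theta\to0$ and $J\kappa^m\to0$.

*The model.* Take a root in layer 0 and $M$ vertices in each of the layers $1,\dots,J$. Join consecutive layers completely. Choose a uniformly random *true path* from the root to layer $J$. Give each edge a word of $m$ independent letters, drawn from $\lambda$ on the true path and from $\nu$ elsewhere.

Each letter $u$ along the true path produces a label from $p_u$, and hence an observation. The stream thus has $J$ blocks of length $m$. Every decoder knows the *codebook*, meaning the words on all edges.

Given the codebook, the probability of a path is proportional to the product of $\lambda_u/\nu_u$ over its letters. The path is therefore a Markov chain. Recording the current edge, the position in its word, and the label gives a time-homogeneous model with at most $JM^2m|\mathcal X|=e^{O(m)}$ states. Restarting it after $J$ blocks gives arbitrarily long streams. It suffices to bound the excess loss on average over the codebook.

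*The open graph.* Call an edge into layer $j$ *open* if each observation $y$ in block $j$ lies in $A_u$, where $u$ is the corresponding letter of the edge. The properties of $\nu$ have three consequences.

1. Given the true path and its letters, labels and observations, the true edges are open, and the others are open independently with probability $\theta$.
2. Given the true path, the observations and the open graph, the letters on open edges are independent. Each has the posterior law of the cause given the corresponding observation, whether or not its edge is true.
3. Given the words and observations of the first $T$ layers, the true path up to layer $T$ is uniform among the $Z_T$ open paths from the root to that layer.

Let $\mathsf P_0$ be the law under which every edge is open independently with probability $\theta$. By property 1, the open graph up to layer $T$ has density $Z_T/\mu^T$ with respect to $\mathsf P_0$.

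Let $s_t$ be the $\mathsf P_0$-probability that a given vertex starts an open path of length $t$. Jensen's inequality gives

$$s_{t+1}\le1-(1-\theta)^{Ms_t}\le1-e^{-s_t}\le\frac{s_t}{1+s_t/2},$$

so $s_t\le2/(t+2)$.

A *detour* is an open path that leaves the true path and next meets it at a later vertex. For given endpoints $h$ layers apart, the expected number of detours is at most $M^{h-1}\theta^h\le\theta$. The probability of any detour is thus at most $J^2\theta=o(1)$.

Now fix a position $i$ in a block $j\in[J/10,J/5]$.

*The offline decoder.* Suppose there is no detour. An open path from the root to layer $J$ that avoids the $j$th true edge must leave the true path before layer $j$ and never return. Such a path exists with probability at most $j\cdot2/(J-j)\le1/2$.

So, with probability at least $1/3$, all complete open paths use the same $j$th edge, and the decoder knows the cause at position $i$. By property 1, this event is independent of that cause, its label and its observation. The offline loss at $i$ is therefore at most

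$$\Lambda(\bar p)-\gamma/3.\tag{8}$$

*The online decoder.* A decoder of lag $tm$, with $t\le J/2$, sees at most $T=j+t$ blocks.

We first show that the words beyond layer $T$ are of negligible use. Condition on everything up to layer $T$. Relative to independent letters from $\nu$, the later words have a density $f$, the average over continuations of the products of $\lambda_u/\nu_u$. Two independent uniform continuations can share an edge only if they choose the same next vertex. This has probability $1/M$, independently across layers. Since $\sum_u\lambda_u^2/\nu_u=\rho\kappa$,

$$\mathbb E_\nu f^2\le\Big(1+\frac{(\rho\kappa)^m}M\Big)^J=(1+\kappa^m/\mu)^J=1+o(1).$$

The later words are thus within $o(1)$ in total variation of being independent of everything up to layer $T$. Withholding them changes the optimal loss by $o(1)$.

For an edge $e$ into layer $j$, let $w_e$ be the fraction of the $Z_T$ open paths that use $e$. By property 3, the posterior of $X_i$ is the $w$-weighted average of its posteriors given $Y_i$ and the letter on $e$.

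Given the open graph and the observations, these vectors are independent by property 2. Their common mean is the posterior of the label under prior $\bar p$ and observation $Y_i$. Each has total variance at most 1. The online loss is therefore at least

$$\Lambda(\bar p)-\Big(|\mathcal X|\,\mathbb E\sum_ew_e^2\Big)^{1/2}-o(1).\tag{9}$$

By property 3, $\mathbb E\sum_ew_e^2=\mathbb Ew_{e^*}$, where $e^*$ is the $j$th true edge. Without detours, each open path through $e^*$ either is the true path or leaves it permanently at one of the layers $j,\dots,T-1$. Since $\mu\le1$, the expected number of paths of these kinds is at most $t+1$.

On the other hand, $\mu^T\to1$, so for large $m$ and every $z>0$,

$$\mathsf P(Z_T\le z)=\mu^{-T}\,\mathbb E_0\big[Z_T1_{Z_T\le z}\big]\le\mu^{-T}zs_T\le3z/j.$$

Taking $z=\sqrt{j(t+1)}$ gives

$$\mathbb Ew_{e^*}\le\frac{3z}j+\frac{t+1}z+o(1)=4\sqrt{\frac{t+1}j}+o(1).$$

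Choose $t=\lfloor c_1J\rfloor$, with $c_1>0$ small enough that (9) is at least $\Lambda(\bar p)-\gamma/6$ for large $m$.

Comparing with (8), the excess is at least $\gamma/6$ on a fraction $1/10-o(1)$ of the positions. It is nonnegative elsewhere. Some codebook therefore forces excess loss $\gamma/70$ at lag $tm=e^{\Omega(m)}$. Taking $m$ to be a suitable multiple of $\log k$ finishes the proof. □

Lemmas 5 and 6, combined with Lemma 1, give the three lower bounds. Sections 3.3 and 3.4 give the upper bounds. This proves Theorem 1.

## 4. Examples

For the error rate, the boundary between finite and infinite latency is a rank condition.

**Corollary 1.** *Let $\ell$ be the error rate, and let $W$ have two distinct rows. Then $L^*(k,\varepsilon)$ is finite for all $k$ and all $\varepsilon>0$ if and only if the rows of $W$ are linearly independent.*

*Proof.* With independent rows, every silent splitting has $p_u=\bar p$, so Lemma 3 applies.

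Conversely, the coefficients of a linear dependence sum to zero. Their normalized positive and negative parts are distributions $p_0,p_1$ with disjoint supports and $p_0W=p_1W$. Mix them equally. For any possible observation, let $m_0,m_1>0$ be the largest posterior probabilities under $p_0$ and $p_1$. The chance of a correct label is $(m_0+m_1)/2$ if the cause is known, and $\max(m_0,m_1)/2$ if it is not. This silent splitting is therefore useful. □

We can now verify the example of the introduction, under the error rate. Let $Y=X+\xi\pmod3$, where $\xi\in\{0,1\}$ equals 1 with probability $\pi\in(0,1)$. The rows are independent for every $\pi$.

If $\pi=1/2$, the splitting of the uniform distribution into point masses is flat and has gain $1/2$. This is case (b).

If $\pi\ne1/2$, consider a flat splitting in which $\bar p$ is not a point mass. Each $A_u$ is either all of $\mathcal Y$, in which case $p_u=\bar p$, or a pair $\{x,x+1\}$, in which case $Q(x+1)/Q(x)=\pi/(1-\pi)$. By (2), if one pair occurs then all three do. Multiplying the three ratios would force $\pi=1/2$. Hence no flat splitting is useful, and this is case (a).

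With a fair coin modulo 4, the rows of labels 0 and 2 have the same sum as those of labels 1 and 3. This is case (c).

Emission tables in tagging are often sparse, because a lexicon allows only a few labels for each word. For typical values of the nonzero entries, the zero pattern alone decides whether a short window suffices. A pattern satisfies *Hall's condition* if the labels can be matched to distinct observations that they can produce.

**Corollary 2.** *Fix a zero pattern. If it satisfies Hall's condition, then for Lebesgue-almost every $W$ with that pattern, every loss and every fixed $\varepsilon>0$, the latency $L^*(k,\varepsilon)$ is at most polylogarithmic in $k$. Otherwise, every $W$ with that pattern and two distinct rows is in case (c) for the error rate.*

*Proof.* Without a matching, every $|\mathcal X|\times|\mathcal X|$ minor vanishes, so the rows are dependent. The proof of Corollary 1 then gives a useful silent splitting.

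Now let $x\mapsto y_x$ be a matching, and consider a flat splitting. Discard the labels outside $\operatorname{supp}\bar p$. Put $v_u(x)=Q(A_u)p_u(x)$ and $U(y)=\{u:y\in A_u\}$, so that

$$\sum_xW(y|x)v_u(x)=Q(y)1_{u\in U(y)}.\tag{10}$$

By (2), no set $U(y)$ with $Q(y)>0$ strictly contains another.

Let $c_x$ be the minimum of $v_u(x)$ over $u\in U(y_x)$, attained at $u_x$. If $c_x>0$ and $W(y|x)>0$, then (10) gives $U(y_x)\subseteq U(y)$, so these sets are equal. Define

$$v_u'(x)=v_u(x)-c_x1_{u\in U(y_x)}.$$

This vanishes unless $u\in U(y_x)\setminus\{u_x\}$. Moreover, $\sum_xW(y|x)v_u'(x)$ is constant over $u\in U(y)$. The remaining entries of $v'$ therefore solve the square linear system

$$\sum_{x'}W(y_x|x')\big(v_u'(x')-v_{u_x}'(x')\big)=0,\qquad u\in U(y_x)\setminus\{u_x\}.$$

At the table $W(y|x)=1_{y=y_x}$, which lies in the closure of the given pattern, the matrix of this system is the identity. Its determinant is thus a nonzero polynomial on the tables with that pattern. There are countably many choices of the retained labels, the sets $U(y_x)$ and the elements $u_x$. So for almost every $W$, every flat splitting has $v'=0$.

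In that case the posterior probability of $x$ given $(u,y)$ is $c_xW(y|x)/Q(y)$, which does not depend on $u$. No flat splitting is useful, and Section 3.4 applies. □

## 5. Conclusions

For a fixed finite emission table and a bounded loss, worst-case latency has two gaps. If some function of the number of states suffices at every accuracy, then a polynomial suffices at each accuracy. If a subpolynomial function suffices at every accuracy, then a polylogarithm suffices at each accuracy. Both boundaries are determined by a single time step, and choosing when to answer does not move them.

We have not determined the exponents. The upper exponents depend on $\varepsilon$, and the one in case (a) comes from a compactness argument. The results also concern average loss under a correctly specified generative model. Whether a similar classification holds for misspecified or discriminatively trained models remains open.
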